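\documentclass[12pt]{article}
\usepackage[margin=2.4cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{assumption}{Assumption}
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}
\newcommand{\pl}{\mathbin{\|}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\ri}{r_\infty}

\title{Passive Mechanical Realizations with at Most Six Elements of Bicubic Impedances without Poles or Zeros on the Extended Imaginary Axis}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Consider a positive-real bicubic (third-order) impedance with no pole or zero on the imaginary axis or at infinity. Wang and Chen determined when such an impedance can be realized by five dampers, springs and inerters. This paper gives a necessary and sufficient condition for realizability with at most six elements, with no restriction on the topology or on the number of energy storage elements. The series-parallel case is described by eight conditions. Every remaining realizable impedance is obtained, up to duality and frequency inversion, from one of 40 bridge configurations. Each condition involves at most one free scalar parameter and comes with formulas for the element values. An example shows that an impedance may have six-element realizations only of non-series-parallel type and only with four energy storage elements.
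\end{abstract}

\section{Introduction}

\emph{Passive network synthesis} asks for a network of passive elements with a prescribed impedance \cite{AV73}. A real-rational function is \emph{positive-real} if it is analytic and has nonnegative real part in the open right half-plane. Bott and Duffin \cite{BD49} realized every such function with resistors, inductors and capacitors. With the \emph{inerter} \cite{Smi02}, their result carries over to damper-spring-inerter networks, which serve as passive controllers in vibration suppression. There each element costs weight and space, while the Bott-Duffin network of a bicubic impedance can have 13 elements. One therefore wants to know which impedances can be built from few elements.

Small realizations of biquadratic impedances are treated in \cite{JS11,WCH14}. For bicubic impedances, Zhang et al.\ \cite{ZJWN17} studied the essential-regular class. Hughes \cite{Hug20} solved the minimal realization problem for series-parallel networks with at most three energy storage elements, and in \cite{Hug17} he classified the realizations of minimum functions with at most four such elements. For admittances with a pole at the origin, five-element realizations are given in \cite{WJ19} and six-element series-parallel realizations in \cite{WCL23}.

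The closest work is that of Wang and Chen \cite{WC21}. They showed that a bicubic impedance with no pole or zero on $j\mathbb{R}\cup\infty$ needs at least five elements, and they characterized the cases in which five suffice \cite[Theorems~2 and~3]{WC21}. They also posed the corresponding problem for each larger number of elements up to eleven. We know of no earlier solution for six elements in this class.

This paper solves the six-element problem under the hypothesis of \cite{WC21}. Theorem~\ref{thm:sp} treats series-parallel networks and Theorem~\ref{thm:main} treats all networks. Five-element networks are included, and the proofs do not depend on the conditions in \cite{WC21}. In the seven-dimensional space of bicubic impedances, the realizable set grows from dimension at most five to dimension six.

A sixth element allows two dampers to be combined with four energy storage elements, so the ways in which the degree can drop to three must be classified. For series-parallel networks we show that an essential drop comes either from one particular ladder or from a real pole shared by two subnetworks. For bridges it comes either from a star of like elements or from a balance at a negative real frequency, and a sign argument then excludes many configurations. The bridges with three energy storage elements are all handled by one elimination lemma. From \cite{WC21} we take the use of quartets, of the equivalence \eqref{eq:zobel}, and of Seshu's path and cut-set restrictions \cite{Ses59}. The device of restoring a cancelled factor $1+Ts$ is also used there, for one configuration.

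Most of the bridge conditions and one series-parallel condition retain a scalar parameter, which is found by a finite test (Remark~\ref{rem:test}). We do not claim that the list of configurations is irredundant. Impedances with a pole or zero on $j\mathbb{R}\cup\infty$ are outside the scope of the theorems.

\section{Problem Formulation}

A pole or zero on $j\mathbb{R}\cup\infty$ will be called an \emph{axis} pole or zero.

\begin{assumption}\label{as}
$Z(s)$ is positive-real, has McMillan degree $\delta(Z)=3$, and has no axis pole or zero.
\end{assumption}

Such an impedance can be written uniquely as
\begin{equation}\label{eq:Z}
Z(s)=\frac{a(s)}{d(s)}=\frac{a_3s^3+a_2s^2+a_1s+a_0}{d_3s^3+d_2s^2+d_1s+d_0},\qquad d_0=1,
\end{equation}
with positive coefficients. Put
\[
r_0:=Z(0)=a_0,\qquad \ri:=Z(\infty)=a_3/d_3,\qquad \Delta:=d_1d_2-d_3 .
\]
Since $d$ is a Hurwitz polynomial, $\Delta>0$.

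The problem is to decide whether $Z$ is the impedance of a two-terminal network of at most six dampers, springs and inerters, without levers, and to find such a network. Element values are positive and finite.

\section{Notations and Preliminaries}

A damper $c$, a spring $k$ and an inerter $b$ are described by $R=1/c$, $L=1/k$ and $C=b$. Their impedances are $R$, $sL$ and $1/(sC)$. Springs and inerters are the \emph{storage elements}. Series and parallel connection are written $+$ and $\pl$, and $\pl$ binds more tightly.

The \emph{quartet} of $Z$ consists of $Z(s)$, $1/Z(s)$, $Z(1/s)$ and $1/Z(1/s)$. Network duality replaces $Z$ by $1/Z$. Frequency inversion exchanges springs and inerters and replaces $Z(s)$ by $Z(1/s)$. Both preserve the number of elements, the series-parallel property and Assumption~\ref{as}. Duals exist here because every graph with at most seven edges is planar. When a condition is applied to a member of the quartet, that member is first written in the form \eqref{eq:Z}.

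We use the following classical facts.

\begin{enumerate}
\item[(F1)] The degree of an impedance is at most the number of storage elements \cite{AV73}. Also $\delta(F+G)\le\delta(F)+\delta(G)$, with equality exactly when $F$ and $G$ have no common pole, finite or infinite.

\item[(F2)] Axis poles of a positive-real function are simple and have positive residues, so they cannot cancel in a sum. Such a pole can be removed by subtracting a \emph{Foster term} $Ks$, $K/s$ or $Ks/(s^2+\omega^2)$, and the remainder is positive-real. The impedance and the admittance of a lossless network are nonempty sums of Foster terms. A positive-real function of degree one has a series-parallel realization with one storage element and at most two dampers. See \cite{AV73,Hug20}.

\item[(F3)] For impedances $U,V$ and constants $\alpha,\beta>0$,
\begin{equation}\label{eq:zobel}
\alpha U+(\beta U\pl V)=(\alpha+\beta)U\pl\Big(\frac{\alpha(\alpha+\beta)}{\beta}U+\frac{(\alpha+\beta)^2}{\beta^2}V\Big).
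\end{equation}
This equivalence can be used in either direction \cite{Lin65}. A star of three like elements is equivalent to a triangle of three elements of the same kind.

\item[(F4)] Add a \emph{port edge} between the terminals of a network. If the resulting graph is 2-connected, the network is series-parallel exactly when this graph contains no subdivision of $K_4$ \cite{Duf65}.

\item[(F5)] For unit port current (force), the derivative of the port impedance with respect to the impedance of an element is the square of the current in that element. The derivative with respect to its admittance is minus the square of its voltage (velocity) \cite{Coh50}.
\end{enumerate}

The symbol $[z_1,z_2,z_3,z_4;z_5]$ denotes a bridge. Arms 1 and 2 meet at one terminal, and arms 3 and 4 at the other. Arms $1,3,5$ meet at one internal node, and arms $2,4,5$ at the other. Arms 1--4 are the \emph{outer} arms, and each element carries the number of its arm. The impedance of the bridge is $\cN/\cD$, where
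\begin{equation}\label{eq:bridge}
\begin{gathered}
\cN=z_5P+Q,\qquad \cD=z_5S+U,\\
P=(z_1+z_3)(z_2+z_4),\qquad Q=z_1z_3(z_2+z_4)+z_2z_4(z_1+z_3),\\
S=z_1+z_2+z_3+z_4,\qquad U=(z_1+z_2)(z_3+z_4).
\end{gathered}
\end{equation}
Call two distinct arms \emph{partners} unless they form the pair $\{1,2\}$ or $\{3,4\}$. Then $\cD$ is the sum of $z_iz_k$ over all pairs of partners. Expansion gives
\begin{equation}\label{eq:square}
P\cD-S\cN=PU-QS=(z_1z_4-z_2z_3)^2 .
\end{equation}
A damper in series with a bridge is denoted by $R_0$. We allow $R_0=0$, meaning that this damper is absent, and we set $R_0=0$ when it is not displayed.

\section{Main Results}

\subsection{Basic Lemmas}

The first lemma describes the one-damper subnetworks that can occur.

\begin{table}[ht]
\centering\small
\renewcommand{\arraystretch}{1.25}
\begin{tabular}{lll}
\hline
Network & $\nu(s)$ & Element values\\
\hline
$C\pl(R+L)$ & $1+(e_2/e_1)s$ & $C=e_1/R$, $L=e_2/C$\\
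$L\pl(R+C)$ & $(e_2/e_1)s+e_2s^2$ & $C=e_1/R$, $L=e_2/C$\\
$R\pl(L+C)$ & $1+e_2s^2$ & $C=e_1/R$, $L=e_2/C$\\
$R\pl L\pl C$ & $e_1s$ & $L=Re_1$, $C=e_2/L$\\
\hline
$L\pl(C+R\pl L')$ & $d_3s(d_1+d_1^2s+\Delta s^2)/\Delta$ & $L'=Rd_1$, $C=\Delta/(d_1L')$, $L=d_3/(d_1C)$\\
$L\pl(R+L'\pl C)$ & $d_3s(d_2+\Delta s+d_2^2s^2)/d_2^2$ & $L=Rd_3/d_2$, $L'=R\Delta/d_2$, $C=d_2/L'$\\
$L\pl R\pl(L'+C)$ & $s(d_1+d_3s^2)$ & $L=Rd_1$, $C=\Delta/(d_1L)$, $L'=d_3/(d_1C)$\\
\hline
\end{tabular}
\caption{One-damper networks. In the upper part the impedance is $R\nu/e$, where $e=1+e_1s+e_2s^2$ with $e_1,e_2>0$. In the lower part it is $R\nu/d$, where $d$ is any Hurwitz cubic with $d_0=1$.}
\label{tab:one}
\end{table}

\begin{lemma}\label{lem:one}
Consider a series-parallel network with one damper and $m\le4$ storage elements, whose impedance $F$ has no axis pole.
\begin{enumerate}
\item If $m=\delta(F)=2$, then $F$ has a form in the upper part of Table~\ref{tab:one}.
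\item If $m=\delta(F)=3$ and $F(\infty)\ne0$, then $F$ has a form in the lower part of Table~\ref{tab:one}. In particular, $F(0)=0$ and $R=F(\infty)$.
\item Suppose that $\delta(F)<m$ and that no series-parallel network with fewer elements realizes $F$. Then $m=4$. If also $\delta(F)=3$, then $F(s)$ or $F(1/s)$ is the impedance of
\begin{equation}\label{eq:pi}
C_1\pl(L\pl C_2+R\pl C_3).
\end{equation}
\end{enumerate}
\end{lemma}
\begin{proof}
See Appendix~\ref{app:one}.
\end{proof}

Let $\cQ$ be the set of functions of degree two that have a series-parallel realization with two storage elements and at most two dampers. Four-element biquadratics were characterized in \cite{WCH14}. We include a short proof of the form needed here.

\begin{lemma}\label{lem:Q}
A positive-real function of degree two with an axis pole or zero belongs to $\cQ$. Any other positive-real function of degree two belongs to $\cQ$ if and only if some member $F=(b_0+b_1s+b_2s^2)/(1+e_1s+e_2s^2)$ of its quartet satisfies one of the following conditions, where $f=b_2/e_2$:
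\begin{enumerate}
\item $b_0=f$;
\item $e_1(b_1-fe_1)=e_2(b_0-f)>0$;
\item $\tau^2-e_1\tau+e_2=0$ for $\tau=b_1/(b_0+f)$.
\end{enumerate}
\end{lemma}
\begin{proof}
The first statement follows by applying (F2) to the function or its reciprocal.

\emph{Sufficiency.} Under Condition~1, $F=f+Ks/e$ with $K\neq0$. Passing to $1/F$ if necessary, we have $K>0$, so $F$ is realized by $f+R\pl L\pl C$. Condition~2 says that $F$ is realized by $f+C\pl(R+L)$. Condition~3 says that $F=f\tau s/(1+\tau s)+b_0/(1+e_2s/\tau)$, which is realized by $R\pl L+R'\pl C$.

\emph{Necessity.} Up to duality, the network is a series connection of two parts. By (F2), neither part has an axis pole, so each has one damper. If one part is a single damper, Lemma~\ref{lem:one}(1) gives Condition~1 or~2, up to inversion. Otherwise each part is $R\pl L$ or $R\pl C$. The two parts are of different kinds because $F(0)$ and $F(\infty)$ are nonzero, and Condition~3 follows.
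\end{proof}

\subsection{Realizations as Series-Parallel Networks with at Most Six Elements}

We list eight conditions on $Z$, each with its network.

\begin{enumerate}
\item[(S1)] $Z$ has a simple real pole $-p$ with residue $\rho>0$, and $F:=Z-\rho/(s+p)\in\cQ$.

\emph{Network:} $R\pl C+F$, with $R=\rho/p$ and $C=1/\rho$.

\item[(S2)] $\gamma:=(a_2-\ri d_2)/d_3>0$, and $F:=\big(1/(Z-\ri)-s/\gamma\big)^{-1}\in\cQ$.

\emph{Network:} $\ri+C\pl F$, with $C=1/\gamma$.

\item[(S3)] $\Re Z(j\omega)$ attains its minimum at some $\omega_0\in(0,\infty)$ for which $R_0:=Z(j\omega_0)$ is real.

\emph{Network:} $R_0+(L+C)\pl F$, obtained by removing the poles $\pm j\omega_0$ of $1/(Z-R_0)$. Here $\delta(F)=1$.

\item[(S4)] Let $\theta=d_3/d_2$, $\phi=\Delta/d_2$ and $\sigma=(a_2-r_0d_2)/(\theta\phi)$. The numbers $\sigma$ and $\ri-r_0$ are positive, and so are
\[
R_2=\sqrt{\sigma(\ri-r_0)},\qquad R_1=\sigma-R_2,\qquad R_0=\ri-R_2 .
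\]
Moreover, $a_1=R_0d_1+R_2\theta+R_1\phi$.

\emph{Network:} $R_0+(R_1+L_1)\pl(R_2+L_2\pl C)$, with $L_1=\sigma\theta$, $L_2=\sigma\phi$ and $C=d_2/L_2$.

\item[(S5)] There is $t\in(0,d_1)$ such that, with $\kappa=d_1-t$, $\theta=d_3/(\kappa t)$ and $\mu=(d_2/\kappa-\theta-t)/t$, one has $\mu>0$ and
\[
a-r_0d=R_1s\big(\theta-\kappa+(\theta t-\kappa\theta-\kappa t)s+(\mu-1)d_3s^2\big)
\]
for a constant $R_1\in(0,r_0)$.

\emph{Network:} $R_0+(R_1+L_1)\pl(C+R_2\pl L_2)$, with $R_0=r_0-R_1$, $R_2=\mu R_1$, $L_1=\theta R_1$, $L_2=tR_2$ and $C=\kappa/R_1$.

\item[(S6)] $R:=r_0-\ri$ and $L:=a_1-\ri d_1$ are positive. The solution of
\[
C_1+C_3=d_1/R,\qquad C_1+C_2=d_2/L,\qquad C_2+C_3=(a_2-\ri d_2)/(RL)
\]
is positive and satisfies $d_3=RL(C_1C_2+C_1C_3+C_2C_3)$.

\emph{Network:} a damper $\ri$ in series with \eqref{eq:pi}.

\item[(S7)] $Z=r_0/(1+\tau s)+\ri\nu/d$, where $-1/\tau$ is a real root of $d$ and $\nu$ is taken from the lower part of Table~\ref{tab:one}.

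\emph{Network:} $r_0\pl C$, with $C=\tau/r_0$, in series with the network in the table.

\item[(S8)] $d=(1+\tau_1s)(1+\tau_2s)(1+\tau_3s)$ with real $\tau_i$, and
\[
a=R\nu(s)(1+\tau_3s)+R'\nu'(s)(1+\tau_2s)
\]
for constants $R,R'>0$. Here $\nu$ and $\nu'$ are taken from the upper part of Table~\ref{tab:one}, for $e=(1+\tau_1s)(1+\tau_2s)$ and $e=(1+\tau_1s)(1+\tau_3s)$ respectively.

\emph{Network:} the two networks from the table in series.
\end{enumerate}

\begin{lemma}\label{lem:S}
Let $Z$ satisfy Assumption~\ref{as}. If one of (S1)--(S8) holds, the stated network realizes $Z$ with at most six elements. Conversely, if $Z$ is realized by a network of the form stated in (S4), (S5) or (S6), then that condition holds.
\end{lemma}
\begin{proof}
For (S1), (S2), (S7) and (S8), use the definition of $\cQ$ and Table~\ref{tab:one}. In (S3), $R_0>0$, and $Z-R_0$ is positive-real and vanishes at $\pm j\omega_0$. By (F2), at most $1+2+3$ elements are used.

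For the network in (S4), put $\sigma=R_1+R_2$, $\theta=L_1/\sigma$, $\phi=L_2/\sigma$ and $v=L_2C$. Since $\delta(Z)=3$, it realizes $Z$ exactly when
\[
d=(1+\theta s)(1+vs^2)+\phi s,\qquad a-R_0d=(R_1+\sigma\theta s)\big(R_2(1+vs^2)/\sigma+\phi s\big).
\]
The first identity means $v=d_2$, $\theta=d_3/d_2$ and $\phi=\Delta/d_2$. The second then means $\ri=R_0+R_2$, $\ri-r_0=R_2^2/\sigma$, $a_2-r_0d_2=\sigma\theta\phi$, and the stated equation for $a_1$.

For the network in (S5), put $t=L_2/R_2$, $\kappa=CR_1$, $\theta=L_1/R_1$ and $\mu=R_2/R_1$. With $g=1+ts+\kappa\mu ts^2$, the identities are
\[
d=g+\kappa s(1+ts)(1+\theta s),\qquad a-R_0d=R_1(1+\theta s)g .
\]
The first is equivalent to the formulas for $\kappa,\theta,\mu$. The second gives $r_0=R_0+R_1$, and subtracting $R_1d$ turns it into the identity in (S5).

For the network in (S6), the identities are
\[
a-\ri d=R+Ls+RL(C_2+C_3)s^2,\qquad d=(1+RC_3s)(1+LC_2s^2)+C_1s(a-\ri d).
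\]
Their coefficients are the equations in (S6).
\end{proof}

\begin{lemma}\label{lem:cover}
If $Z$ satisfies Assumption~\ref{as} and has a series-parallel realization with at most six elements, then some member of its quartet satisfies one of (S1)--(S8).
\end{lemma}
\begin{proof}
See Appendix~\ref{app:cover}.
\end{proof}

\begin{theorem}\label{thm:sp}
An impedance satisfying Assumption~\ref{as} is realizable as a series-parallel network with at most six elements if and only if some member of its quartet satisfies one of (S1)--(S8).
\end{theorem}
\begin{proof}
Combine Lemmas~\ref{lem:S} and~\ref{lem:cover} with duality and frequency inversion.
\end{proof}

The networks in (S1)--(S5) have three storage elements and so lie in the class studied in \cite{Hug20}. Those in (S6)--(S8) have four.

\subsection{Realizations as Non-Series-Parallel Networks with at Most Six Elements}

The bridges fall into three groups. Table~\ref{tab:B} lists 26 with two springs and one inerter. Lemma~\ref{lem:G} lists three with three springs and one inerter. Lemma~\ref{lem:H} lists eleven with two springs and two inerters.

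\begin{table}[ht]
\centering\small
\begin{tabular}{rllll}
\hline
 & Configuration & $r_0$ & $\ri$ & $t$\\
\hline
1 & $R_0+[R,L,L,R;C]$ & $R_0+R_1\pl R_4$ & $R_0+R_1+R_4$ & $R_1/R_4$\\
2 & $R_0+[R,L,R,L;C]$ & $R_0$ & $R_0+R_1+R_3$ & $R_1$\\
3 & $R_0+[C,L,L,R;R]$ & $R_0+R_4\pl R_5$ & $R_0+R_4+R_5$ & $R_4/R_5$\\
4 & $R_0+[C,L,R,L;R]$ & $R_0$ & $R_0+R_3$ & $R_5$\\
5 & $R_0+[C,R,L,R;L]$ & $R_0+R_2$ & $R_0+R_2+R_4$ & $R_2$\\
6 & $R_0+[C,R,R,L;L]$ & $R_0+R_2$ & $R_0+R_3$ & $R_2$\\
\hline
7 & $[R,L,L,R;R+C]$ & $R_1\pl R_4$ & $R_1+R_4+R_5$ & $R_1$\\
8 & $[C,L,R,R;R+L]$ & $R_4\pl(R_3+R_5)$ & $R_3$ & $R_5$\\
9 & $[C,R,L,R;R+L]$ & $R_2+R_4\pl R_5$ & $R_2+R_4$ & $R_4$\\
10 & $[C,R,R,L;R+L]$ & $R_2$ & $R_3$ & $R_5$\\
11 & $[L,R,R,R;L+C]$ & $R_3\pl(R_2+R_4)$ & $R_2+R_4$ & $R_2$\\
\hline
12 & $[R+C,L,L,R;R]$ & $R_4\pl R_5$ & $R_1+R_4+R_5$ & $R_4$\\
13 & $[R+C,L,R,R;L]$ & $R_3\pl R_4$ & $R_1+R_3$ & $R_3$\\
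14 & $[R+C,R,L,R;L]$ & $R_2$ & $R_2+R_4$ & $R_1$\\
15 & $[R+C,R,R,L;L]$ & $R_2$ & $R_1+R_3$ & $R_1$\\
16 & $[R+L,C,L,R;R]$ & $R_1$ & $R_4$ & $R_5$\\
17 & $[R+L,R,L,C;R]$ & $R_1\pl(R_2+R_5)$ & $R_2$ & $R_5$\\
18 & $[R+L,R,L,R;C]$ & $R_1\pl(R_2+R_4)$ & $R_2+R_4$ & $R_2$\\
19 & $[R+L,C,R,L;R]$ & $R_1+R_3\pl R_5$ & $R_3+R_5$ & $R_3$\\
20 & $[R+L,R,C,L;R]$ & $R_2\pl(R_1+R_5)$ & $R_2+R_5$ & $R_2$\\
21 & $[R+L,R,R,L;C]$ & $R_2\pl(R_1+R_3)$ & $R_2+R_3$ & $R_2$\\
22 & $[R+L,C,R,R;L]$ & $R_1+R_3\pl R_4$ & $R_4$ & $R_3$\\
23 & $[R+L,R,C,R;L]$ & $R_4+R_1\pl R_2$ & $R_2+R_4$ & $R_2$\\
24 & $[R+L,R,R,C;L]$ & $R_3+R_1\pl R_2$ & $R_2$ & $R_1$\\
25 & $[L+C,R,R,L;R]$ & $R_2$ & $R_2+R_3+R_5$ & $R_3$\\
26 & $[L+C,R,R,R;L]$ & $R_2+R_3\pl R_4$ & $R_2+R_4$ & $R_4$\\
\hline
\end{tabular}
\caption{Bridges with three storage elements. The value $r_0$ is found by shorting the springs and opening the inerter, and $\ri$ by doing the opposite.}
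\label{tab:B}
\end{table}

\begin{lemma}\label{lem:bridges}
Let $Z$ satisfy Assumption~\ref{as}. Suppose that $Z$ has a realization with at most six elements, but no series-parallel realization with at most six elements. Then some member of its quartet is realized by one of the 40 configurations in Table~\ref{tab:B}, Lemma~\ref{lem:G} and Lemma~\ref{lem:H}. If the given realization has three storage elements, the configuration can be taken from Table~\ref{tab:B}.
\end{lemma}
\begin{proof}
See Appendix~\ref{app:bridges}.
\end{proof}

In each row of Table~\ref{tab:B}, the last three columns determine the dampers as rational functions of $r_0$, $\ri$ and a parameter $t$. Let $x_1,x_2$ be the two values $L$, in either order, and let $x_3=C$. Expanding \eqref{eq:bridge} gives
\begin{equation}\label{eq:w}
sx_3\,(\cN+R_0\cD,\ \cD)=\sum_{I\subseteq\{1,2,3\}}w_I\prod_{i\in I}(sx_i),
\end{equation}
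where the vectors $w_I\in\mathbb{R}^2$ depend only on the dampers. Let $\lambda$ be the second entry of $w_\emptyset$ and put $v_k=\lambda(a_k,d_k)$. For $p,q\in\mathbb{R}^2$ write $p\wedge q=p_1q_2-p_2q_1$.

\begin{lemma}\label{lem:B}
Let $Z$ satisfy Assumption~\ref{as}. It is realized by a given row of Table~\ref{tab:B} if and only if the following holds for some $t>0$ and one of the two orders of the springs. The dampers are positive (with $R_0\ge0$), $w_1\wedge w_3\ne0$, and after the substitution
\begin{equation}\label{eq:x}
x_1=\frac{(v_1-uw_2)\wedge w_3}{w_1\wedge w_3},\qquad x_2=u,\qquad x_3=\frac{w_1\wedge(v_1-uw_2)}{w_1\wedge w_3},
\end{equation}
the three scalar equations
\begin{equation}\label{eq:res}
w_{12}x_1x_2+w_{13}x_1x_3+w_{23}x_2x_3=v_2,\qquad x_1x_2x_3=\lambda d_3
\end{equation}
have a common root $u$ with $x_1,x_2,x_3>0$. In that case at least one of the three equations is nontrivial and has degree at most two in $u$.
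\end{lemma}
\begin{proof}
The two spring arms are partners, so $w_{123}=(\ri,1)$ whenever the dampers have the tabulated values. Likewise $w_\emptyset=v_0$. The row therefore realizes $Z$ exactly when the dampers have these values, $w_1x_1+w_2x_2+w_3x_3=v_1$, and \eqref{eq:res} holds. If $w_1\wedge w_3\ne0$, the linear equation is equivalent to \eqref{eq:x}. This proves sufficiency.

Now suppose that the row realizes $Z$. By (F5) at $s=0$,
\[
w_1\wedge w_\emptyset=\lambda^2I_1^2,\qquad w_2\wedge w_\emptyset=\lambda^2I_2^2,\qquad w_3\wedge w_\emptyset=-\lambda^2V^2 ,
\]
where $I_1,I_2$ are the static currents in the springs and $V$ is the static voltage of the inerter. If all three vanished, each storage element would have zero current and zero voltage. The static solution would then solve the network equations for every $s$, and $Z$ would be constant. So they do not all vanish.

In every row, two arms containing dampers are partners, so $w_3\ne0$. Also, some spring arm is a partner of the inerter arm, so $w_1$ or $w_2$ is nonzero. We can thus order the springs so that $w_1\neq0$ and $(I_1,V)\ne(0,0)$. The nonzero vectors $w_1,w_3$ have nonnegative entries. If they were parallel, their wedge products with $w_\emptyset$ would have the same sign, which they do not. Hence $w_1\wedge w_3\ne0$, and necessity follows.

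The last equation of \eqref{eq:res} is nontrivial because it fails at $u=0$. Suppose that it has degree three and that the vector equation holds for all $u$. Then each $x_i(u)$ has a zero. Evaluating the vector equation at these zeros shows that $w_{12},w_{13},w_{23}$ are nonzero multiples of $v_2$, hence positive multiples. But the preceding argument at $s=\infty$ gives
\[
w_{23}\wedge w_{123}\le0,\qquad w_{13}\wedge w_{123}\le0,\qquad w_{12}\wedge w_{123}\ge0,
\]
with at least one inequality strict. This is a contradiction.
\end{proof}

For the next group put $p=L_3+L_5$, $q=L_1+L_5$ and $h=L_1+L_3$. These sums determine the three springs.

\begin{lemma}\label{lem:G}
Let $Z$ satisfy Assumption~\ref{as}. It is realized by one of the following configurations if and only if the corresponding formulas give positive finite element values with
\begin{equation}\label{eq:G}
(L_1L_3+L_1L_5+L_3L_5)\,C=\lambda d_3 .
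\end{equation}
\begin{enumerate}
\item[(G1)] $[L+C,R,L,R;L]$: \ $R_2=r_0$, $R_4=\lambda=\ri-r_0$, $C=(d_1-a_1/\ri)/r_0$,
\[
p=\lambda a_1/\ri,\qquad q=d_2/C-r_0a_1/\ri,\qquad h=a_2/(r_0C).
\]
\item[(G2)] $[R+L,R,L,C;L]$: \ $R_2=\ri$, $R_1=r_0\ri/(\ri-r_0)$, $\lambda=R_1+R_2$,
\[
C=d_3/(a_2-r_0d_2),\qquad p=d_2/C,\qquad q=\lambda d_1,\qquad h=(\lambda a_1-R_1p)/R_2 .
\]
\item[(G3)] $[R+L,C,L,R;L]$: \ $R_1=r_0$, $R_4=\lambda=\ri$, $r_0\ri C^2(d_1-r_0C)-a_2C+d_3=0$,
\[
p=\ri(d_1-r_0C),\qquad q=d_2/C-r_0p/\ri,\qquad h=a_1-r_0p/\ri .
\]
\end{enumerate}
\end{lemma}
\begin{proof}
Let $m=L_1L_3+L_1L_5+L_3L_5$. By \eqref{eq:bridge}, the pair $sC(\cN,\cD)$ equals, in the three cases,
\begin{align*}
&\big((R_2+R_4)(mCs^3+ps)+R_2R_4(1+Chs^2),\ \ mCs^3+(1+CR_2s)(ps+R_4)+CR_4qs^2\big),\\
&\big((1+CR_2s)(ms^2+R_1ps)+R_2(R_1+hs),\ \ mCs^3+(R_1+R_2)(1+Cps^2)+qs\big),\\
&\big((1+CR_4s)(ms^2+R_1ps)+R_4(R_1+hs),\ \ mCs^3+(1+CR_1s)(ps+R_4)+CR_4qs^2\big).
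\end{align*}
The network realizes $Z$ exactly when this pair equals $\lambda(a,d)$ for a constant $\lambda$. The coefficients of $1$ and $s^3$ give the dampers, $\lambda$ and \eqref{eq:G}. After substituting $m=\lambda d_3/C$, the four coefficients of $s$ and $s^2$ give exactly the equations for $C,p,q,h$.
\end{proof}

For the last group let $T>0$ and define
\[
A(s)=(1+Ts)a(s)=\sum_{k=0}^4A_ks^k,\qquad D(s)=(1+Ts)d(s)=\sum_{k=0}^4D_ks^k .
\]

\begin{lemma}\label{lem:H}
Let $Z$ satisfy Assumption~\ref{as}. It is realized by one of the following configurations if and only if, for some $T>0$, the corresponding formulas give positive finite element values (with $R_0\ge0$) such that
\begin{equation}\label{eq:H}
s^2CC'\,(\cN+R_0\cD,\ \cD)=(A,D).
\end{equation}
Here $C,C'$ are the two inerters. In (H1)--(H10), the one value not listed is fixed by the rule that the product of the four values $L$ and $C$ equals $D_4$.
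\begin{enumerate}
\item[(H1)] $[R,L,R,C;L+C]$: \ $v=A_3/A_1$, $C_4=(D_2-A_2/r_0)/A_1$, $L_2=v/C_4$,
\[
C_5=(A_2/r_0-v-D_4/v)/L_2,\qquad R_1=(D_1-r_0C_4)/C_5,\qquad R_3=r_0-R_1 .
\]
\item[(H2)] $[R,R,L,C;L+C]$: \ $R_1=r_0$, $R_2=\ri$, $g=D_1/(r_0+\ri)$,
\[
L_3=A_1-r_0\ri g,\qquad C_4=r_0T^2/(\ri L_3),\qquad C_5=g-C_4 .
\]
\item[(H3)] $[L+C,R,C,R;L]$: \ $w=A_2/r_0-A_1D_4/A_3$, $C_1=w(D_2-A_2/r_0)/A_3$,
\[
L_1=\frac{w}{C_1},\qquad C_3=\frac{A_3C_1}{wA_1-A_3},\qquad R_4=\frac{D_3-r_0C_1D_4/w}{wC_3},\qquad R_2=r_0-R_4 .
\]
\item[(H4)] $[L+C,R,R,C;L]$: \ $R_2=\ri$, $R_3=r_0-\ri$. The pair $(C_1,C_4)$ solves
\[
R_2C_1+R_3C_4=D_1,\qquad R_2R_3(C_1^2+C_4^2)-A_1(C_1+C_4)+D_2+T^2=0,
\]
and $L_5=A_1-R_2R_3(C_1+C_4)$.
\item[(H5)] $[R+L,C,C,L;R]$: \ $R_5=\ri$, $R_1=r_0-\ri$,
\[
L_1=\frac{R_1TD_4}{D_4-T^4},\qquad L_4=\frac{R_5L_1D_4}{D_3L_1-r_0D_4},\qquad C_3=\frac{A_1-L_1-L_4}{R_1R_5}.
\]
\item[(H6)] $[R+L,C,C,R;L]$: \ $R_4=\ri$, $R_1=r_0-\ri$, $(R_1-L_1/T)(D_3L_1-r_0D_4)=T^2L_1^2$,
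\[
L_5=\frac{R_4L_1D_4}{D_3L_1-r_0D_4},\qquad C_2=\frac{L_1D_4}{A_3L_1-R_1R_4D_4}.
\]
\item[(H7)] $[R+L,C,L,R;C]$: \ $R_1=r_0$, $R_4=\ri$,
\begin{gather*}
(R_1-L_1/T)(D_3L_1-r_0D_4)=A_3L_1-R_1R_4D_4,\\
L_3=\frac{R_4L_1D_4}{D_3L_1-r_0D_4},\qquad C_2=\frac{L_1D_4}{A_3L_1-R_1R_4D_4}.
\end{gather*}
\item[(H8)] $[R+L,C,R,L;C]$: \ $R_3=\ri$, $R_1=r_0-\ri$,
\[
L_1^2=A_1^2+R_1(r_0D_2-A_2-A_1D_1),\qquad C_5=\frac{A_1-L_1}{R_1R_3},\qquad C_2=\frac{D_1-R_3C_5}{r_0}.
\]
\item[(H9)] $[R+L,R,C,L;C]$: \ $R_2=r_0$, $m=D_1D_4/D_3$, $L_4=(A_2+r_0(D_2-2m))/D_1$,
\[
g=\frac{r_0D_1-A_1+L_4}{r_0^2},\qquad R_1=\frac{D_1}{g}-r_0,\qquad L_1=\frac mg,\qquad C_3=\frac{D_2-m}{L_4}.
\]
\item[(H10)] $[R+L,R,L,C;C]$: \ $R_1=r_0$, $R_2=\ri$, $g=D_1/(r_0+\ri)$,
\[
L_1=(r_0+\ri)D_4/D_3,\qquad L_3=A_1-L_1-r_0\ri g,\qquad C_4=(D_2-L_1g)/L_3 .
\]
\item[(H11)] $R_0+[L,C,C,L;R]$: \ $T^3=d_3$, $R_0=\Re Z(j/T)$, $R_5=r_0-R_0$,
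\begin{gather*}
L_1+L_4=A_1-R_0D_1,\qquad L_1L_4=R_5(A_3-R_0D_3)/D_1,\\
C_2+C_3=D_1/R_5,\qquad C_2C_3=D_4/(L_1L_4).
\end{gather*}
\end{enumerate}
\end{lemma}
\begin{proof}
See Appendix~\ref{app:H}.
\end{proof}

The preceding results combine into the main theorem.

\begin{theorem}\label{thm:main}
Let $Z$ be a positive-real impedance of McMillan degree three with no pole or zero on $j\mathbb{R}\cup\infty$. Then $Z$ is realizable as a damper-spring-inerter network with at most six elements if and only if one of $Z(s)$, $1/Z(s)$, $Z(1/s)$, $1/Z(1/s)$ satisfies one of (S1)--(S8) or one of the conditions in Lemmas~\ref{lem:B}--\ref{lem:H}.
\end{theorem}
\begin{proof}
Each condition yields a network with at most six elements, which duality and inversion turn into a realization of $Z$. Conversely, if $Z$ has a series-parallel realization with at most six elements, apply Theorem~\ref{thm:sp}. Otherwise apply Lemma~\ref{lem:bridges} and then Lemmas~\ref{lem:B}--\ref{lem:H}.
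\end{proof}

\begin{remark}\label{rem:test}
A free parameter, $t$ or $T$, occurs only in (S5), Lemma~\ref{lem:B} and (H1)--(H10). Once it is given, the element values are found by rational operations and at most one square root. Clearing denominators and squaring therefore turns each of these conditions into a combination of sign conditions on finitely many polynomials in one variable. It suffices to try the real zeros of the nonzero polynomials among them and one point in each complementary interval.
\end{remark}

\begin{remark}
Networks with at most $k$ elements realize a set of dimension at most $k$. In (S6), the six element values are recovered from $Z$, so that family has dimension six. Almost all of its members therefore need exactly six elements. Since bicubic impedances have seven parameters, six elements still do not suffice for a generic one.
\end{remark}

\section{Numerical Examples}

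The first example illustrates Lemma~\ref{lem:B}.

\begin{example}
Let
\[
Z(s)=\frac{8s^3+24s^2+10s+4}{4s^3+16s^2+7s+4},
\]
so that $r_0=1$ and $\ri=2$. Row~11 of Table~\ref{tab:B} gives $R_2=t$, $R_4=2-t$ and $R_3=2$. With $(x_1,x_2,x_3)=(L_1,L_5,C_5)$, we find $\lambda=4$, $w_2=w_{12}=0$, and
\[
w_1=(2,1),\quad w_3=(4t-2t^2,\,4t-t^2),\quad w_{13}=(4+2t-t^2,\,4-t),\quad w_{23}=(4,4).
\]
Then \eqref{eq:x} gives $x_1=3+t$ and $x_3=1/t$. Subtracting the two entries of the vector equation in \eqref{eq:res} gives $9-t^2=8$. Hence $t=1$, and all three equations hold with $u=1$. The mechanical values are $c_2=c_4=1$, $c_3=1/2$, $k_1=1/4$, $k_5=1$ and $b_5=1$.
\end{example}

The second example shows that bridges with four storage elements cannot be omitted from Theorem~\ref{thm:main}.

\begin{example}
Let
\[
Z(s)=\frac{s^3+2s^2+3s+3}{s^3+3s^2+2s+1}.
\]
For $T=1$ we have $A=3+6s+5s^2+3s^3+s^4$ and $D=1+3s+5s^2+4s^3+s^4$. Condition (H6) holds with $R_1=2$ and $R_4=L_1=L_5=C_2=C_3=1$. We claim that every realization with at most six elements is non-series-parallel and has two dampers and four storage elements.

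Since $Z(j)=-j$, every member of the quartet is nonzero and purely imaginary at $s=j$. Each network in (S1)--(S7) has a series part with positive real part at $j$. In (S8), both parts would have to be $R\pl(L+C)$ resonant at $j$, and the impedance would vanish there. So Theorem~\ref{thm:sp} excludes series-parallel networks. A network with one damper would have $r_0=\ri$, which is false here.

It remains to exclude Table~\ref{tab:B}. As in \cite{Hug17}, no power is dissipated at $s=j$, so $R_0=0$ and every arm containing a damper has zero current and zero voltage. These arms can contain neither a cut-set nor a path between the terminals. This excludes row~5, and also rows 7--26, since any three arms contain one or the other. Rows 2 and~4 have $R_0>0$. Rows 1 and~3 give $\ri/r_0\ge4$, whereas the ratio is $3$ or $1/3$. In row~6, the springs $L_4$ and $L_5$ would carry the port current in series with zero total voltage, which is impossible. The claim follows from Lemma~\ref{lem:bridges}.
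\end{example}

\section{Conclusion}

For positive-real bicubic impedances without axis poles or zeros, realizability with at most six elements has been characterized for networks of arbitrary topology. The characterization consists of eight series-parallel conditions and 40 bridge configurations, and it supplies the element values. It extends the five-element theorems of \cite{WC21} to the next case of the problem posed there. The case of seven elements, the least number that can realize an open set of bicubic impedances, is not addressed here.

\appendix

\section{Proof of Lemma~\ref{lem:one}}\label{app:one}

The network is built from its damper by repeatedly attaching a lossless network in series or in parallel. Replace each lossless network by its Foster form. This does not increase $m$, and under the hypotheses of each part it cannot decrease $m$. The network is now a sequence of \emph{steps}, each of which adds one Foster term to the impedance (a series step) or to the admittance (a parallel step). The \emph{frequency} of a step is the location $\omega\in[0,\infty]$ of its pole. A step with $0<\omega<\infty$ is a \emph{resonator} and has two elements.

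Two facts follow by induction on the steps. If no step has frequency $\omega$, the impedance at $j\omega$ is finite with positive real part. If some step has frequency $0$ (or $\infty$), the impedance at $0$ (or $\infty$) is zero or infinite.

A step raises the degree by its number of elements, unless the function to which it is added already has that pole. In that case the degree is unchanged and we call the step \emph{idle}. By the first fact, an idle step repeats the frequency of an earlier step. The last step is parallel, because $F$ has no axis pole.

\emph{Part 1.} A single parallel resonator gives $R\pl(L+C)$. Otherwise, up to inversion, the last step is a parallel inerter. It does not follow $R\pl C$, where it would be idle, or $R+C$, where $F$ would have a pole at $0$. So it follows $R+L$ or $R\pl L$. This gives the four networks, whose impedances are those in the table.

\emph{Part 2.} No step has frequency $\infty$, because $F(\infty)$ is finite and nonzero. Since $m$ is odd, some step has frequency $0$, so $F(0)=0$. If the last step is a resonator, the first must be a parallel spring, and the two steps commute. So we may take the last step to be a parallel spring $L$. As it is not idle, it follows $C+R\pl L'$, $R+L'\pl C$ or $R\pl(L'+C)$. With $\tau=L'/R$, $\theta=L/R$ and $v=L'C$, the three impedances are
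\[
\frac{sL(1+\tau s+vs^2)}{1+\tau s+(v+LC)s^2+LC\tau s^3},\qquad
\frac{sL(1+\tau s+vs^2)}{(1+\theta s)(1+vs^2)+\tau s},\qquad
\frac{sL(1+vs^2)}{(1+\theta s)(1+vs^2)+LCs^2}.
\]
Equating each denominator to $d$ gives the lower part of the table.

\emph{Part 3.} Some step is idle. If it is a resonator, the network consists of two resonators of the same frequency, so $m=4$ and $\delta(F)=2$.

Otherwise we may assume by inversion that its frequency is $\infty$. Consider the latest earlier step of frequency $\infty$. The steps between the two do not change the value at $\infty$. Hence the two steps are both parallel inerters or both series springs.

Suppose that they are parallel inerters. The later one commutes with any parallel step. By \eqref{eq:zobel}, it can also be moved inside a series inerter, at the cost of rescaling the inner network. Unless a series resonator lies between them, the two inerters can therefore be merged, contrary to minimality. So a series resonator lies between them. These three steps use four elements, and the network is \eqref{eq:pi}.

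For series springs, the dual argument shows that the last step is a series spring, which is impossible. \qed

\section{Proof of Lemma~\ref{lem:cover}}\label{app:cover}

Take a series-parallel realization with the fewest elements. By duality, it is a series connection of at least two \emph{components}, each a single element or a parallel connection. By (F2), no component has an axis pole, so each contains a damper. There are therefore three or four storage elements.

\emph{Case 1: three storage elements.} There are at most three dampers. By (F1), the degree of every part equals its number of storage elements. Moreover, parts in series share no pole, and parts in parallel share no zero.

Suppose that some component has exactly one storage element. Up to inversion, its impedance is $K+\rho/(s+p)$ with $p,\rho>0$ and $K\ge0$. If $K>0$, this component has at least two dampers. In either case $Z-\rho/(s+p)$ is realized with two storage elements and at most two dampers, so (S1) holds.

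Otherwise one component $N'$ contains all three storage elements, and the network is $R_0+N'$ with $R_0>0$. Here $N'$ has at most two dampers and is a parallel connection of \emph{branches}, each a single element or a series connection.

Suppose that some branch is lossless, and split off one Foster term of its admittance. A resonator gives (S3). Otherwise, up to inversion, the term is an inerter $C$. Then $R_0=\ri$, and the rest of $N'$ belongs to $\cQ$ and has no zero at $\infty$. Hence $C=1/\gamma$ and (S2) holds.

If no branch is lossless, there are two branches with one damper each. Their numbers of storage elements are $(0,3)$ or $(1,2)$.

In the first case the network is $R_0+R\pl N''$. The branch $N''$ is a series connection with one damper, so it has a lossless series part. By \eqref{eq:zobel}, the network is equivalent to $R'\pl(R''+N''')$, where $N'''$ is a rescaled copy of $N''$. The dual of this network has a lossless branch and was treated above.

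In the second case we may assume by inversion that the first branch is $R_1+L_1$. The second branch then has no pole at $\infty$, because $Z(\infty)$ is finite. Its lossless series part is therefore $L\pl C$ or $C$. So the branch is $R+L\pl C$, $C+R\pl L$ or $C+R\pl C'$. The first two give (S4) and (S5) by Lemma~\ref{lem:S}. By \eqref{eq:zobel}, the third is equivalent to an inerter in parallel with a network $R+C$, which again produces a lossless branch.

\emph{Case 2: four storage elements.} There are two components with one damper each, and neither has a smaller series-parallel realization. Their numbers of storage elements are $(0,4)$, $(1,3)$ or $(2,2)$.

For $(0,4)$, the second component has degree three. Lemmas~\ref{lem:one}(3) and~\ref{lem:S} give (S6), up to inversion.

For $(1,3)$, the degrees are one and three by Lemma~\ref{lem:one}(3). Up to inversion, the first component has impedance $R/(1+\tau s)$. Since $\delta(Z)=3$, the point $-1/\tau$ is also a pole of the second component, and that component has denominator $d$. Its value at $\infty$ is $\ri\ne0$. By Lemma~\ref{lem:one}(2), it equals $\ri\nu/d$ and vanishes at $0$. Hence $R=r_0$, and (S7) holds.

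For $(2,2)$, both degrees are two, and both components have a form in the upper part of Table~\ref{tab:one}. Coprime denominators would give $\delta(Z)=4$, and equal ones would give $\delta(Z)\le2$. So the denominators share exactly one linear factor, which is real, and (S8) holds. \qed

\section{Proof of Lemma~\ref{lem:bridges}}\label{app:bridges}

\emph{The graph.} Delete all elements that lie on no path between the terminals, and add the port edge. The graph is 2-connected and has at most seven edges. By (F4), it is $K_4$, or $K_4$ with one edge subdivided, or $K_4$ with one edge doubled. Duality turns the third case into the second. If the port edge is subdivided, the extra element is in series with a bridge and must be a damper. Two like elements in series can be merged. This leaves two types of network:
\begin{itemize}
\item Type I: a damper $R_0\ge0$ in series with a bridge of five single elements;
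\item Type II: a bridge in which one \emph{double arm} is $R+L$, $R+C$ or $L+C$, and the other arms are single elements.
\end{itemize}
The bridge is invariant under the permutations $(12)(34)$, $(13)(24)$ and $(14)(23)$ of its arms. Its impedance $W=Z-R_0$ has degree three. The values at $0$ and $\infty$ give two rules.

\emph{Cut rule.} The arms of a cut $\{1,2\}$, $\{3,4\}$, $\{1,4,5\}$ or $\{2,3,5\}$ do not all contain a spring, and do not all contain an inerter.

\emph{Path rule.} In Type II, a path $\{1,3\}$ or $\{2,4\}$ does not consist of two single springs or of two single inerters.

\emph{The degree.} Let $n_L$ and $n_C$ be the numbers of springs and inerters, with $n_L\ge n_C$ by inversion. The Laurent polynomial $\cD$ has exponents between $-\min(n_C,2)$ and $\min(n_L,2)$. So does $\cN$, because $W(0)$ and $W(\infty)$ are finite. Since $\delta(W)=3$, we get $n_L\ge2$ and $n_C\ge1$.

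Suppose that $n_C\ge2$. By the cut rule, any two spring arms are partners, and so are any two inerter arms. Hence $s^2\cD$ is a quartic with nonzero constant term and nonnegative coefficients. It has exactly one linear factor in common with $s^2\cN$, and this factor is $1+Ts$ with $T>0$. By \eqref{eq:square},
\begin{equation}\label{eq:bal}
z_1z_4=z_2z_3\quad\text{at } s=-1/T .
\end{equation}
At this point a single damper has positive impedance, and an arm without a damper has negative impedance. We obtain two more rules, valid when $n_C\ge2$.

\emph{Sign rule.} The outer arms do not consist of one single damper and three arms without dampers.

\emph{Balance rule.} The products $z_1z_4$ and $z_2z_3$ are not both constant. Otherwise \eqref{eq:bal} holds for all $s$, and \eqref{eq:square} gives $W=(z_1+z_3)\pl(z_2+z_4)$. Each outer arm is then a single element, so each of the two sums is a combination of at most two of $1,s,1/s$. In the two places where we use this rule, the resulting $W$ has degree at most two, which is the required contradiction.

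\emph{Case 1: $n_L\ge3$.} The only sets of three or more arms that contain no cut are $\{1,3,5\}$ and $\{2,4,5\}$. By symmetry, the springs are in arms $1,3,5$. In Type~I they form a star, and replacing it by a triangle gives a series-parallel network, contrary to the hypothesis.

In Type~II, the path rule shows that arm 1 or arm 3 is double, say arm~1. The remaining elements are the second element of arm~1 and the elements of arms 2 and~4. If exactly one of them is an inerter, we obtain (G1)--(G3). If at least two are inerters, the path rule forces one into arm~1 and leaves one damper in arm 2 or~4. This contradicts the sign rule.

\emph{Case 2: $n_L=2$, $n_C=1$.} Consider Type~I. If the inerter is in arm~5, the cut rule leaves rows 1 and~2 of Table~\ref{tab:B}. Otherwise put the inerter in arm~1. The springs then occupy $\{2,3\}$, $\{2,4\}$, $\{3,5\}$, $\{4,5\}$ or $\{2,5\}$. The first four choices are rows 3--6.

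The last choice is $R_0+[C,L,R,R;L]$. If $R_0=0$, duality followed by inversion gives row~5. If $R_0>0$, place $R_0$ next to arms 3 and~4 and replace the star $R_0,R_3,R_4$ by a triangle. The result is $[C,L,R,R;R\pl L]$, and duality followed by inversion gives row~9.

Consider Type~II with double arm~5. For $R+C$, the cut and path rules put the springs in opposite arms, which is row~7. For $R+L$, put the inerter in arm~1; the three positions of the other spring give rows 8--10. For $L+C$, we obtain row~11.

Otherwise let arm~1 be double. For $R+C$, the springs cannot occupy $\{2,4\}$ or $\{3,4\}$, and the other four choices are rows 12--15. For $R+L$, the other spring is in arm 3, 4 or~5 and the inerter is in any of the three remaining arms, which gives rows 16--24. For $L+C$, the other spring is in arm 3, 4 or~5. If it is in arm~3, the dampers form a star and the network is equivalent to a series-parallel one. The other two choices are rows 25 and~26.

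\emph{Case 3: $n_L=n_C=2$.} Inversion may again be used freely. In Type~I, the sign rule puts the damper of the bridge in arm~5. The cut rule leaves $[L,C,C,L;R]$, which is (H11), and $[L,C,L,C;R]$. The balance rule excludes the latter, since $W$ would be a spring in parallel with an inerter.

Consider Type~II with double arm~5. By the sign rule, this arm is $L+C$. Put the other inerter in arm~4. The balance rule excludes a spring in arm~1, since $W$ would have the form $(L+R)\pl(R+C)$. A spring in arm 2 or~3 gives (H1) or (H2).

Suppose that arm~1 is $L+C$. The cut rule puts a damper in arm~2, and the sign rule puts the other damper in arm 3 or~4. Up to inversion, arm~5 is a spring, and we obtain (H3) and (H4).

Finally, up to inversion, suppose that arm~1 is $R+L$. The other spring is not in arm~2, and the inerters do not occupy $\{2,4\}$ or $\{3,4\}$. Inerters in $\{2,3\}$ give (H5) and (H6), and inerters in $\{2,5\}$ give (H7) and (H8). Inerters in $\{3,5\}$ give (H9), and inerters in $\{4,5\}$ give (H10).

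A realization with three storage elements falls under Case~2, which proves the last statement of the lemma. \qed

\section{Proof of Lemma~\ref{lem:H}}\label{app:H}

\emph{Sufficiency.} By \eqref{eq:H}, the impedance of the network is $A/D=Z$.

\emph{Necessity.} The quartic $s^2CC'\cD$ has constant term one, and its leading coefficient is the product of the four storage values. The degree argument of Appendix~\ref{app:bridges} gives $T>0$ for which \eqref{eq:H} and \eqref{eq:bal} hold. For each configuration we expand \eqref{eq:H} and record the identities that give the formulas. The values of $r_0$ and $\ri$ are read from $A_0$ and $A_4/D_4$. The identities also show that every denominator in the formulas is positive.

(H1) With $v=L_2C_4$, $w=L_5C_5$ and $r_0=R_1+R_3$,
\begin{align*}
A&=r_0(1+ws^2)(1+vs^2)+sC_5\big(R_1R_3(1+vs^2)+r_0L_2s\big),\\
D&=(1+ws^2)(1+r_0C_4s+vs^2)+sC_5(R_1+L_2s)(1+R_3C_4s).
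\end{align*}
Hence $A_3=vA_1$, $D_2=A_2/r_0+A_1C_4$, $A_2=r_0(v+w+L_2C_5)$ and $D_1=r_0C_4+R_1C_5$.

(H2) With $v=L_3C_4$, $w=L_5C_5$, $\sigma=R_1+R_2$ and $g=C_4+C_5$,
\begin{align*}
A&=(1+ws^2)(R_1+L_3s)(1+R_2C_4s)+sC_5\big(R_1R_2(1+vs^2)+\sigma L_3s\big),\\
D&=(1+ws^2)(1+\sigma C_4s+vs^2)+\sigma C_5s(1+vs^2).
\end{align*}
Hence $D_1=\sigma g$ and $A_1=L_3+R_1R_2g$. Equation \eqref{eq:bal} reads $R_1T^2=R_2v$.

(H3) With $v=L_5C_3$, $w=L_1C_1$, $\rho=R_2R_4$ and $r_0=R_2+R_4$,
\begin{align*}
A&=(1+ws^2)\big(r_0(1+vs^2)+\rho C_3s\big)+sC_1(\rho+r_0L_5s),\\
D&=(1+ws^2)(1+R_4C_3s+vs^2)+sC_1\big(L_5s(1+r_0C_3s)+R_2+\rho C_3s\big).
\end{align*}
Hence $A_1=\rho(C_1+C_3)$, $A_3=w\rho C_3$, $A_2/r_0=w+A_1D_4/A_3$, $D_2=A_2/r_0+\rho C_1C_3$ and $D_3=wR_4C_3+r_0vC_1$.

(H4) With $w=L_1C_1$, $\rho=R_2R_3$, $g=C_1+C_4$ and $r_0=R_2+R_3$,
\begin{align*}
A&=(1+ws^2)\big((R_3+L_5s)(1+R_2C_4s)+R_2\big)+sC_1R_3\big(L_5s(1+R_2C_4s)+R_2\big),\\
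D&=(1+ws^2)(1+R_3C_4s+L_5C_4s^2)+sC_1\big(L_5s(1+r_0C_4s)+R_2+\rho C_4s\big).
\end{align*}
Hence $A_1=L_5+\rho g$, $D_1=R_2C_1+R_3C_4$ and $D_2=w+L_5g+\rho C_1C_4$. Equation \eqref{eq:bal} reads $w+T^2=\rho C_1C_4$. Eliminating $w$ and $L_5$ gives the quadratic equation. The two equations for $(C_1,C_4)$ describe a line and a circle, so they have at most two solutions.

In (H5)--(H10), $z_1=R_1+L_1s$.

(H5) Here
\begin{align*}
A&=z_1\big((1+R_5C_3s)(1+L_4C_2s^2)+L_4C_3s^2\big)+R_5(1+L_4C_2s^2)+L_4s,\\
D&=sC_2z_1(1+R_5C_3s+L_4C_3s^2)+R_5s(C_2+C_3+L_4C_2C_3s^2)+1+L_4C_3s^2 .
\end{align*}
Hence $D_3/D_4=r_0/L_1+R_5/L_4$ and $A_1=L_1+L_4+R_1R_5C_3$. Equation \eqref{eq:bal} reads $D_4-T^4=R_1TD_4/L_1$.

(H6) Here
\begin{align*}
A&=z_1\big((1+L_5C_3s^2)(1+R_4C_2s)+R_4C_3s\big)+L_5s(1+R_4C_2s)+R_4,\\
D&=sC_2z_1(1+R_4C_3s+L_5C_3s^2)+L_5s^2(C_2+C_3+R_4C_2C_3s)+1+R_4C_3s .
\end{align*}
Hence $D_3/D_4=r_0/L_1+R_4/L_5$ and $A_3/D_4=R_1R_4/L_1+1/C_2$. Equation \eqref{eq:bal} reads $(R_1-L_1/T)R_4D_4=T^2L_1L_5$. Eliminating $L_5$ gives the quadratic for $L_1$, whose leading coefficient $-D_3/T-T^2$ is nonzero.

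(H7) Here
\begin{align*}
A&=z_1\big((1+L_3C_5s^2)(1+R_4C_2s)+R_4C_5s\big)+L_3s\big(1+R_4(C_2+C_5)s\big),\\
D&=sC_2z_1(1+R_4C_5s+L_3C_5s^2)+1+(C_2+C_5)s(R_4+L_3s).
\end{align*}
Hence $D_3/D_4=R_1/L_1+R_4/L_3$ and $A_3/D_4=R_1R_4/L_1+1/C_2$. Equation \eqref{eq:bal} reads $(R_1-L_1/T)R_4=L_3/C_2$. Eliminating $L_3$ and $C_2$ gives the quadratic for $L_1$, whose leading coefficient $-D_3/T$ is nonzero.

(H8) With $g=C_2+C_5$,
\begin{align*}
A&=z_1\big((1+R_3C_5s)(1+L_4C_2s^2)+L_4C_5s^2\big)+R_3(1+L_4gs^2),\\
D&=sC_2z_1(1+R_3C_5s+L_4C_5s^2)+1+gs(R_3+L_4s).
\end{align*}
Hence $A_1=L_1+R_1R_3C_5$, $D_1=r_0C_2+R_3C_5$, $A_2=L_1R_3C_5+r_0L_4g$ and $D_2=A_1C_2+L_4g$. It follows that
\[
r_0D_2-A_2-A_1D_1=-R_3C_5(A_1+L_1)=(L_1^2-A_1^2)/R_1 .
\]

(H9) With $g=C_3+C_5$, $\sigma=R_1+R_2$ and $m=L_1g$,
\begin{align*}
A&=z_1\big(gs(R_2+L_4s)+R_2L_4C_3C_5s^3\big)+R_2+L_4s+R_2L_4C_5s^2,\\
D&=(z_1+R_2)(gs+L_4C_3C_5s^3)+1+L_4C_3s^2 .
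\end{align*}
Hence $D_1=\sigma g$, $D_3/D_4=\sigma/L_1$, $D_2=m+L_4C_3$, $A_1=R_1R_2g+L_4$ and $A_2=L_4D_1-R_2(D_2-2m)$.

(H10) With $g=C_4+C_5$ and $\sigma=R_1+R_2$,
\begin{align*}
A&=z_1\big((1+L_3C_5s^2)(1+R_2C_4s)+R_2C_5s\big)+L_3s(1+R_2gs),\\
D&=(z_1+R_2)(gs+L_3C_4C_5s^3)+1+L_3C_4s^2 .
\end{align*}
Hence $D_1=\sigma g$, $D_3/D_4=\sigma/L_1$, $D_2=L_1g+L_3C_4$ and $A_1=L_1+L_3+R_1R_2g$.

(H11) Here
\begin{align*}
A-R_0D&=R_5(1+L_1C_3s^2)(1+L_4C_2s^2)+(L_1+L_4)s+L_1L_4(C_2+C_3)s^3,\\
D&=(1+L_1C_2s^2)(1+L_4C_3s^2)+R_5s\big(C_2+C_3+C_2C_3(L_1+L_4)s^2\big).
\end{align*}
Equation \eqref{eq:bal} reads $D_4=T^4$, that is, $d_3=T^3$. The relation $z_1z_4=z_2z_3$ depends only on $s^4$, so it also holds at $s=j/T$. On the imaginary axis, $P$ and $U$ are real while $Q$ and $S$ are imaginary. At $s=j/T$, \eqref{eq:square} therefore gives
\[
\Re(\cN\overline{\cD})=R_5(PU-QS)=0 .
\]
Since $D(j/T)\ne0$, we obtain $\Re Z(j/T)=R_0$. The remaining formulas follow from the coefficients of $1$, $s$ and $s^3$ in $A-R_0D$, together with $D_1$ and $D_4$. \qed

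\end{document}
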